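# The Inverse Problem for Phase Diagrams of Constrained Invariant Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the eigenvalues of an invariant ensemble with a convex potential are confined to $[\sigma,\tau]$, each edge of the limiting density is soft or hard. The transitions form a phase diagram in the $(\sigma,\tau)$-plane, described by two curves which meet at a corner. We ask which diagrams occur, and whether the diagram determines the potential. Among continuous potentials, every diagram of at most linear growth occurs together with every unconstrained law that has the matching support and a continuous logarithmic potential. These two data determine the potential up to a constant. For convex $C^2$ potentials the curvatures at the corner obey a universal identity, and this is the only relation between the Taylor coefficients there, even for polynomials. Finally, the diagram alone determines the convex potentials of a standard Denjoy–Carleman class, up to a constant, if and only if the class is quasi-analytic.

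**Math Subject classification:** 15B52, 31A15, 45E10, 60B20.

## 1. Introduction

An invariant ensemble of $n\times n$ real symmetric, Hermitian or quaternion self-dual matrices has a law proportional to
$$\exp\Big(-n\frac\beta2\operatorname{tr}Q(X)\Big)dX,\qquad\beta=1,2,4 .$$
For large $n$ its eigenvalues follow a probability measure $\mu_0$ which depends only on the potential $Q$. For $Q(x)=x^2$ this is the semicircle law. If all eigenvalues are conditioned to lie in $[\sigma,\tau]$, the limit is another measure $\mu^{\sigma,\tau}$. Dean and Majumdar [5, 6] computed it for the Gaussian potential, and Bouali [2] for convex polynomials.

In the convex case $\mu_0$ lives on an interval $[a_0,b_0]$. One barrier at $\sigma>a_0$ pushes the eigenvalues onto an interval $[\sigma,B(\sigma)]$, and one barrier at $\tau<b_0$ pushes them onto $[A(\tau),\tau]$. With two barriers, the curves $\tau=B(\sigma)$ and $\sigma=A(\tau)$ mark where the remaining soft edge turns hard. They meet at the corner $(a_0,b_0)$. Together they form the *phase diagram*, which is the object described in [2] by the classification of edges and the study of the map $a\mapsto b(a)$.

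We study the converse question. **Which phase diagrams occur, and does the phase diagram determine $Q$?** The answer depends on the regularity of $Q$.

1. For continuous potentials the diagram and $\mu_0$ are independent data. Take any diagram of at most linear growth, and any probability measure with support $[a_0,b_0]$ and continuous logarithmic potential. They come from exactly one $Q$, up to a constant (Theorem 2.3).

2. For every convex potential of class $C^2$,
$$A''(b_0)\,B''(a_0)=-\frac1{4(b_0-a_0)^2}.$$
Apart from this, from $B''(a_0)>0$ and from the vanishing of the first derivatives, convex polynomials realize all finite Taylor expansions at the corner (Theorem 2.4).

3. A convex potential which is real-analytic, or lies in a given quasi-analytic class, is determined in that class by the Taylor series of $A$ and $B$ at the corner. In every non-quasi-analytic class, each polynomial with $Q''>0$ shares its whole diagram with an infinite-dimensional family of uniformly convex potentials (Theorem 3.1).

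The work on barriers known to us treats the direct problem: densities, large deviations and the order of the transition. See [1, 4] and the recent paper [14]. The closest inverse result is due to Buyarov and Rakhmanov [3]. They vary the total mass instead of a barrier, and then the supports alone determine the field. By (1) and (3), this fails for barriers. In another direction, $Q$ can be read from $\mu_0$ and the speed-$n$ rate functions of the extreme eigenvalues [11]. We have not found the present question in the literature.

The paper is organized as follows. Section 2 recalls the potential theory we need and proves (1) and (2). Section 3 proves (3), and Section 4 gives examples. The auxiliary results are in the appendix.

## 2. Preliminary

A *potential* is a continuous function $Q:\mathbb R\to\mathbb R$ such that $Q(x)-\log(1+x^2)\to+\infty$ as $|x|\to\infty$. For a measure $\mu$ put
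$$U^\mu(z)=\int\log\frac1{|z-y|}\,\mu(dy),\qquad E_Q(\mu)=\int (U^\mu+Q)\,d\mu .$$

**Proposition 2.1** ([12, Theorems I.1.3, I.3.3, I.4.4, I.5.1]). *On a closed interval $\Sigma$, the energy $E_Q$ has a unique minimizer $\mu$ among probability measures. Its support is compact, $U^\mu$ is continuous on $\mathbb C$, and for some constant $C$ the function $u=C-U^\mu$ satisfies*
$$u\le Q/2\ \text{ on }\Sigma,\qquad u=Q/2\ \text{ on }\operatorname{supp}\mu .$$
*Conversely, a probability measure on $\Sigma$ with these properties is the minimizer.*

For $-\infty\le\sigma<\tau\le\infty$ we write $\mu^{\sigma,\tau}$ for the minimizer on $[\sigma,\tau]\cap\mathbb R$, and $\mu_0=\mu^{-\infty,\infty}$. All our statements concern these measures, so $\beta$ plays no role.

Let $\mathcal P$ be the set of continuous functions $u=c(u)-U^{\mu_u}$ on $\mathbb C$, where $c(u)\in\mathbb R$ and $\mu_u$ is a compactly supported probability measure on $\mathbb R$. For a compact interval $S$, let $T_Su$ be the continuous function which equals $u$ on $S$, is harmonic off $S$, and is $\log|z|+O(1)$ at infinity. Then $T_Su\in\mathcal P$, and its measure is the balayage of $\mu_u$ onto $S$. If $g_S$ is the Green function of $\widehat{\mathbb C}\setminus S$, extended by zero, then [12, §II.4–5]
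$$T_Su=u+\int g_S(\cdot,y)\,\mu_u(dy),\qquad c(T_Su)=c(u)+\int g_S(\infty,y)\,\mu_u(dy).\tag{1}$$
So $T_Su\ge u$, with equality if $\mu_u$ is carried by $S$. The maximum principle gives
$$\min_S(u-v)\le T_Su-T_Sv\le\max_S(u-v).\tag{2}$$

A *diagram* consists of two numbers $a_0<b_0$ and two increasing homeomorphisms
$$B:[a_0,\infty)\to[b_0,\infty),\qquad A:(-\infty,b_0]\to(-\infty,a_0],$$
with $B(\sigma)>\sigma$ and $A(\tau)<\tau$. We put $\ell_0=b_0-a_0$. A potential *has this phase diagram* if
$$\operatorname{supp}\mu^{\sigma,\tau}=\big[\max(\sigma,A(\tau)),\ \min(\tau,B(\sigma))\big]\qquad\text{for all }\sigma<\tau.\tag{3}$$
In (3) we read $B(\sigma)=b_0$ for $\sigma\le a_0$ and $A(\tau)=a_0$ for $\tau\ge b_0$. The four cases in (3) are the four soft/hard cases of [2].

**Lemma 2.2.** *Formula (3) holds as soon as $\operatorname{supp}\mu_0=[a_0,b_0]$, $\operatorname{supp}\mu^{\sigma,\infty}=[\sigma,B(\sigma)]$ for $\sigma\ge a_0$, and $\operatorname{supp}\mu^{-\infty,\tau}=[A(\tau),\tau]$ for $\tau\le b_0$.*

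**Proof.** Let $\sigma\ge a_0$. If $\tau\ge B(\sigma)$, then $\mu^{\sigma,\tau}=\mu^{\sigma,\infty}$. If $\tau<B(\sigma)$, Proposition 2.1 shows that $\mu^{\sigma,\tau}$ is the balayage of $\mu^{\sigma,\infty}$ onto $[\sigma,\tau]$, which has full support. The case $\tau\le b_0$ is symmetric. In the remaining case $\mu^{\sigma,\tau}=\mu_0$. ∎

**A.** Which diagrams occur?

**Theorem 2.3.** *Take a diagram with $B(\sigma)=O(\sigma)$ at $+\infty$ and $A(\tau)=O(|\tau|)$ at $-\infty$. Let $\mu$ be a probability measure with support $[a_0,b_0]$ and with $U^\mu$ continuous. There is a potential $Q$, unique up to an additive constant, which has this phase diagram and satisfies $\mu_0=\mu$. Uniqueness holds without the growth conditions.*

**B.** What do convexity and smoothness impose at the corner? Derivatives of $A$ and $B$ there are one-sided.

**Theorem 2.4.**

**(1)** *Every convex potential of class $C^2$ has a phase diagram. It satisfies $A'(b_0)=B'(a_0)=0$, $B''(a_0)>0$, and*
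$$A''(b_0)\,B''(a_0)=-\frac1{4\ell_0^2}.\tag{4}$$

**(2)** *Conversely, let $a_0<b_0$ and $N\ge2$. Let $A_2,\dots,A_N,B_2,\dots,B_N$ be real numbers with $B_2>0$ and $A_2B_2=-1/(4\ell_0^2)$. There is a polynomial $Q$ with $Q''>0$ on $\mathbb R$ whose diagram has corner $(a_0,b_0)$ and satisfies $A^{(k)}(b_0)=A_k$, $B^{(k)}(a_0)=B_k$ for $2\le k\le N$.*

**Proof of Theorem 2.3.** We use repeated balayage. Kuijlaars and Dragnev [9] used repeated balayage to find the support for a given field. Here the supports are given and the field is unknown.

Put $S_\sigma=[\sigma,B(\sigma)]$. A family $(u_\sigma)_{\sigma\ge a_0}$ in $\mathcal P$ is a *chain* if the measure $\mu_\sigma$ of $u_\sigma$ is carried by $S_\sigma$ and, for $\sigma<\sigma'$,
$$u_\sigma\le u_{\sigma'}\ \text{ on }\mathbb C,\qquad u_\sigma=u_{\sigma'}\ \text{ on }S_\sigma\cap S_{\sigma'}.\tag{5}$$

*Step 1: one move of the barrier.* Let $\sigma<\sigma'<B(\sigma)$. Put $J=[\sigma',B(\sigma)]$ and $S'=S_{\sigma'}$, and assume that
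$$\eta:=\sqrt{\frac{B(\sigma')-B(\sigma)}{B(\sigma')-\sigma'}}\le\frac12 .$$
Let $u,v\in\mathcal P$ have measures carried by $S_\sigma$ and $S'$ respectively, with $u\le v$ everywhere and $u=v$ on $J$. We claim that
$$0\le v-T_{S'}u\le2\eta\,\big(c(v)-c(u)\big).\tag{6}$$

By (2), $T_{S'}u\le T_{S'}v=v\le T_Jv=T_Ju$. Put $m=c(T_Ju)-c(u)$. The measure $\mu_u$ has no mass to the right of $J$, so (1) and Lemma A.1 give $T_Ju-u\le\eta m$ on $S'$. Since $T_{S'}T_Ju=T_Ju$, inequality (2) gives
$$T_Ju-T_{S'}u\le\eta m\quad\text{on }\mathbb C.$$
At infinity this reads $(1-\eta)m\le c(T_{S'}u)-c(u)$, and the right side is at most $c(v)-c(u)$. This proves (6).

*Step 2: there is exactly one chain with a given first term.* Fix $u_0\in\mathcal P$ with measure carried by $[a_0,b_0]$, and fix $s>a_0$. For a partition $P:\ a_0=\sigma_0<\dots<\sigma_N=s$, put $T_P=T_{S_{\sigma_N}}\cdots T_{S_{\sigma_1}}$. If the mesh is small, consecutive intervals $S_{\sigma_k}$ overlap. Let $\eta(P)$ be the largest value of $\eta$ over the steps of $P$. By uniform continuity of $B$, it tends to $0$ with the mesh.

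Suppose that $v_0=u_0,v_1,\dots,v_N$ satisfy the hypotheses of Step 1 at each step. By (2) the errors in (6) add up, so
$$0\le v_N-T_Pu_0\le2\eta(P)\big(c(v_N)-c(u_0)\big).\tag{7}$$
Taking $v_k=u_{\sigma_k}$ shows that every chain starting at $u_0$ satisfies $u_s=\lim T_Pu_0$. This is uniqueness.

For existence let $P'$ refine $P$, and let $v_k$ be the partial product of $T_{P'}$ up to $\sigma_k$, applied to $u_0$. Every $S_\sigma$ with $\sigma_k\le\sigma\le\sigma_{k+1}$ contains $S_{\sigma_k}\cap S_{\sigma_{k+1}}$. So (7) holds with $v_N=T_{P'}u_0$.

Fix $P_0$ so fine that $\eta(P)\le1/4$ for all $P\supset P_0$. Evaluating (7) for $P_0$ at infinity gives
$$c(T_{P'}u_0)-c(u_0)\le K:=2\big(c(T_{P_0}u_0)-c(u_0)\big)\qquad(P'\supset P_0).$$
Hence $0\le T_{P'}u_0-T_Pu_0\le2K\eta(P)$ whenever $P_0\subset P\subset P'$. Thus $T_Pu_0$ converges under refinement, uniformly on $\mathbb C$.

The limit $u_s$ is continuous, subharmonic, harmonic off $S_s$, and $\log|z|+O(1)$ at infinity. So it lies in $\mathcal P$ and its measure is carried by $S_s$. Using partitions of $[a_0,\sigma']$ which contain $\sigma$, we obtain (5).

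*Step 3: the supports are full.* Take the chain starting at $u_0=-U^\mu$. Suppose that $\sigma\in\operatorname{supp}\mu_\sigma$ and $\sigma<\sigma'<B(\sigma)$. The function $h=u_{\sigma'}-u_\sigma\ge0$ is not harmonic near $\sigma$, so it is not identically zero. It is symmetric under conjugation and harmonic in the upper half-plane, so it is positive there. It vanishes on $J=[\sigma',B(\sigma)]$. By Hopf's lemma, in the interior of $J$,
$$\mu_{\sigma'}-\mu_\sigma=\frac1\pi\,\partial_yh(x+i0)\,dx$$
has a positive density. Therefore $[\sigma',B(\sigma)]\subset\operatorname{supp}\mu_{\sigma'}$.

Start from $a_0\in\operatorname{supp}\mu$. Since $B(\sigma)-\sigma$ is bounded away from $0$ on compact sets, finitely many such steps give $\sigma\in\operatorname{supp}\mu_\sigma$ for any $\sigma$. Letting $\sigma\uparrow\sigma'$ then gives $\operatorname{supp}\mu_{\sigma'}=S_{\sigma'}$.

*Step 4: the potential.* Define $Q=2u_\sigma$ on $S_\sigma$. By (5) this is consistent. It defines a continuous function on $[a_0,\infty)$, since every $x>a_0$ is interior to some $S_\sigma$. Moreover
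$$u_\sigma(x)\le u_x(x)=Q(x)/2\qquad(x\ge\sigma).\tag{8}$$

Suppose $B(\sigma)\le K_1\sigma$ for large $\sigma$, and take $\sigma'=2B(\sigma)$. Then $S_\sigma$ is at distance $\sigma'/2$ from $S_{\sigma'}$, and $S_{\sigma'}$ has length at most $K_1\sigma'$. Since $u_{\sigma'}\ge T_{S_{\sigma'}}u_\sigma$, formula (1) gives
$$c(u_{\sigma'})-c(u_\sigma)\ge\operatorname{arccosh}(1+1/K_1).$$
So $c(u_\sigma)\to\infty$, and (8) gives $Q(x)-2\log x\to\infty$ as $x\to+\infty$.

The mirror construction, with the same $u_0$, defines $Q$ on $(-\infty,b_0]$. Both definitions give $2u_0$ on $[a_0,b_0]$. By (8) and Proposition 2.1, $\mu_0=\mu$ and $\mu^{\sigma,\infty}=\mu_\sigma$, and likewise on the left. Lemma 2.2 finishes the proof of existence.

*Step 5: uniqueness.* Let $Q$ have the given diagram, and let $u_\sigma$ be the function of Proposition 2.1 for $[\sigma,\infty)$. For $\sigma<\sigma'$ we have $u_\sigma\le Q/2=u_{\sigma'}$ on $S_{\sigma'}$. Hence $u_\sigma\le T_{S_{\sigma'}}u_\sigma\le u_{\sigma'}$, and $(u_\sigma)$ is a chain. It starts at $C-U^{\mu_0}$. By Step 2, the diagram, $\mu_0$ and $C$ determine $Q$ on $[a_0,\infty)$. The same holds on $(-\infty,b_0]$. Changing $C$ adds a constant to $Q$. ∎

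For the smooth theory we need some notation. Put
$$\omega(ds)=\frac{ds}{\pi\sqrt{s(1-s)}}\ \text{ on }[0,1],\qquad\langle f\rangle(a,b)=\int f\big(a+s(b-a)\big)\,\omega(ds),$$
$$W(a,b)=\langle Q\rangle(a,b)-2\log(b-a)\qquad(a<b).$$
Up to normalization and sign, $W$ is the Mhaskar–Saff functional [12, §IV.1]. Proposition A.2 shows that for convex $Q$ the curves $B$ and $A$ are given by $W_b=0$ and $W_a=0$.

**Proof of Theorem 2.4.** (1) By Proposition A.2 the diagram exists, and
$$B'(\sigma)=\frac{W_a}{2(b-a)W_{bb}}\Big|_{(\sigma,B(\sigma))},\qquad A'(\tau)=-\frac{W_b}{2(b-a)W_{aa}}\Big|_{(A(\tau),\tau)}.$$
At the corner $W_a=W_b=0$, so both derivatives vanish. Divide by $\sigma-a_0$ and $\tau-b_0$ respectively, and pass to the limit. This gives
$$B''(a_0)=\frac{W_{aa}}{2\ell_0W_{bb}},\qquad A''(b_0)=-\frac{W_{bb}}{2\ell_0W_{aa}},\tag{9}$$
with $W_{aa},W_{bb}>0$ evaluated at the corner. Their product is (4).

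(2) We look for $g=Q''$. In the integrals below, functions are evaluated at $a_0+s\ell_0$. For $g\in C^\infty[a_0,b_0]$ define $\Lambda(g)\in\mathbb R^{2N-1}$ by the coordinates
$$\int s(1-s)g\,d\omega,\qquad\int(1-s)^kg^{(k-2)}d\omega,\qquad\int s^kg^{(k-2)}d\omega\qquad(2\le k\le N).$$
Up to additive constants depending only on $\ell_0$ and $k$, these are $W_{ab}$, $p_k=\partial_a^kW$ and $q_k=\partial_b^kW$ at $(a_0,b_0)$.

Suppose the first coordinate is $2/\ell_0^2$. Then $W_{ab}=0$ at $(a_0,b_0)$, so $W_a=W_b$ there by (13). Adding a linear function to $Q$ makes both vanish, and $(a_0,b_0)$ is then the corner. In this case $p_2=\int(1-s)g\,d\omega$ and $q_2=\int sg\,d\omega$.

Choose $g_0=Ce^{\gamma s}$, with $\gamma$ such that $p_2/q_2=2\ell_0B_2$ and $C>0$ such that the first coordinate is $2/\ell_0^2$. By (9) the second derivatives are $B_2$ and $A_2$. Lemma A.3 now gives, one order at a time, values of $p_k,q_k$ which produce $B_k,A_k$ for $3\le k\le N$.

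We have thus specified a vector $y\in\mathbb R^{2N-1}$ whose three coordinates of second order are those of $\Lambda(g_0)$. It remains to show that $y\in\Lambda(\mathcal C)$, where $\mathcal C$ is the convex cone of polynomials positive on $\mathbb R$.

If not, there is $\xi\ne0$ with $\xi\cdot\Lambda\ge0$ on $\mathcal C$ and $\xi\cdot y\le0$. Approximating $\sqrt g$ by polynomials in $C^N$ shows that $\xi\cdot\Lambda(g)\ge0$ for every smooth $g>0$ on $[a_0,b_0]$. Hence $\xi\cdot\Lambda$ is bounded for the uniform norm.

Test it on $g=\chi(s/\varepsilon)$, where $0\le\chi\in C_c^\infty(0,1)$ and $\chi\neq0$. Integration by parts gives
$$\int(1-s)^kg^{(k-2)}d\omega\sim c_k\,\varepsilon^{5/2-k}\quad(c_k\neq0),\qquad\int s^kg^{(k-2)}d\omega=O(\varepsilon^{5/2}).$$
So the components of $\xi$ belonging to $p_3,\dots,p_N$ vanish. By symmetry, so do those belonging to $q_3,\dots,q_N$. Thus $\xi\cdot\Lambda(g)=\int\Pi g\,d\omega$ for a nonzero polynomial $\Pi(s)$ which is nonnegative on $[0,1]$. Then $\xi\cdot y=\xi\cdot\Lambda(g_0)>0$, a contradiction. ∎

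## 3. Recovering the potential from the phase diagram

Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence with $M_{k+1}\le C^{k+1}M_k$ for some $C$. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions whose derivatives of order $k$ are bounded by $C_1R^kk!\,M_k$ on each compact set, with $C_1,R$ depending on the function and the set. The choice $M_k=1$ gives the real-analytic functions, and $M_k=k!^{\,r}$ with $r>0$ gives the Gevrey classes.

We use the following standard facts [13]. The class contains the analytic functions and is closed under products, composition and differentiation. It is therefore closed under integration of a $C^M$ function over a compact set of parameters against a finite measure. If
$$\sum_k\frac{M_k}{(k+1)M_{k+1}}=\infty,$$
the class is *quasi-analytic*: a function in it on a connected open set is determined by its Taylor series at one point. Otherwise the class contains cutoff functions.

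**Theorem 3.1.**

**(1)** *Let $C^M$ be quasi-analytic, and let $Q_1,Q_2\in C^M(\mathbb R)$ be convex potentials. Suppose that their diagrams have the same corner, and that $A_1-A_2$ and $B_1-B_2$ vanish there to infinite order. Then $Q_1-Q_2$ is constant.*

**(2)** *Let $C^M$ be non-quasi-analytic, and let $Q$ be a polynomial with $Q''>0$ on $\mathbb R$. Let $\nu\in C^M(\mathbb R)$ have compact support in $(a_0,b_0)$ and integral zero. There is $D\in C^M(\mathbb R)$, with $D''$ bounded, such that for all small $|\varepsilon|$:*

- *the potential $Q+\varepsilon D$ is uniformly convex;*
- *it has the same phase diagram as $Q$;*
- *its unconstrained equilibrium measure is $\mu_0+\varepsilon\nu(x)dx$.*

*Hence the phase diagram determines the convex potentials of $C^M$ up to a constant if and only if $C^M$ is quasi-analytic.*

### 3.1 Proof of Theorem 3.1

**(1)** Let $W^1,W^2$ be the functionals of $Q_1,Q_2$, and let $\lambda=W^1_{bb}/W^2_{bb}>0$ at the corner. Both $W^1$ and $\lambda W^2$ satisfy the hypotheses of Lemma A.3, and multiplication by $\lambda$ does not change the curves. They have the same $q_2$ by the choice of $\lambda$, and the same $p_2$ by (9).

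By Lemma A.3 and induction they have the same $p_k,q_k$ for all $k$, and therefore the same mixed derivatives. So all derivatives of positive order of
$$V=W^1-\lambda W^2=\langle Q_1-\lambda Q_2\rangle-2(1-\lambda)\log(b-a)$$
vanish at the corner. Since $V\in C^M$ on the half-plane $a<b$, it is constant.

Let $b\downarrow a$. The first term tends to $Q_1(a)-\lambda Q_2(a)$. This forces $\lambda=1$, and then $Q_1-Q_2$ is constant.

**(2)** *Step 1: the linear equation.* By Proposition A.2, $B$ is analytic with $B'>0$ on $(a_0,\infty)$. So $\ell(x)=x-B^{-1}(x)$ is positive and analytic on $(b_0,\infty)$. Put
$$\mathcal Lf(x)=\int_0^1f\big(x-\ell(x)s\big)\,k(s)\,ds,\qquad k(s)=\sqrt{\frac{1-s}s},\qquad x>b_0 .$$
Then
$$\partial_b\langle D\rangle\big(B^{-1}(x),x\big)=\frac1\pi\,\mathcal LD'(x).\tag{10}$$

Let $D_0=-2U^\nu$. Its derivatives are $-2U^{\nu^{(j)}}$, so $D_0\in C^M(\mathbb R)$. The logarithmic potential of the arcsine law of $[a,b]$ is constant on $[a,b]$, and $\int\nu=0$. Hence $\langle D_0\rangle(a,b)=0$ whenever $[a,b]\supset\operatorname{supp}\nu$, and in particular near the corner. By (10), $\mathcal LD_0'$ vanishes on some interval $(b_0,x_1]$ with $x_1>b_0$.

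Lemma A.4 gives $f_+\in C^M(\mathbb R)$, vanishing on $(-\infty,x_1]$, with $\mathcal Lf_+=-\mathcal LD_0'$. The mirror construction for the curve $A$ gives a function $f_-$ supported in $(-\infty,a_0)$. Define $D$ by
$$D'=D_0'+f_++f_-,\qquad D=D_0\ \text{ on }[a_0,b_0].$$
The operator $\mathcal L$ sees only values on $(a_0,\infty)$, so $\mathcal LD'=0$. Thus, including at the corner,
$$\partial_b\langle D\rangle=0\ \text{ on the curve }b=B(a),\qquad\partial_a\langle D\rangle=0\ \text{ on the curve }a=A(b).\tag{11}$$

*Step 2: the width for large $x$.* The equation $W_b(x-\ell,x)=0$ reads
$$\ell\int_0^1Q'(x-\ell s)\,k(s)\,ds=2\pi .$$
Let $d\ge1$ be the degree of $Q'$ and $c>0$ its leading coefficient. Substitute $x=1/y$ and $\ell=y^d\zeta$. The equation becomes polynomial in $(y,\zeta)$, and at $y=0$ it is $c\,\zeta\,\pi/2=2\pi$. So it has a solution $\zeta(y)$ analytic near $0$.

For large $x$, the point $a=x-y^d\zeta(y)$ exceeds $a_0$ and satisfies $W_b(a,x)=0$. Hence $x=B(a)$, and $\ell(x)=x^{-d}\zeta(1/x)$. In particular $\ell'=O(x^{-2})$ and $\ell''=O(x^{-3})$.

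*Step 3: $D''$ is bounded.* We use a maximum principle of the kind known for fractional derivatives [10]. Put $g=D''$. Differentiating $\mathcal LD'=0$ twice gives
$$\int_0^1g'(x-\ell s)\,K(s)\,ds=\ell''(x)\int_0^1g(x-\ell s)\,s\,k(s)\,ds,\tag{12}$$
where $K(s)=(1-\ell'(x)s)^2k(s)$.

Choose $X>\max(b_0,1)$ such that, for $x\ge X$,
$$x-\ell(x)\ge1,\qquad|\ell'(x)|\le\tfrac13,\qquad x^2|\ell''(x)|<\tfrac29 .$$
For these $x$ we have $K\ge\frac49k$ and $K(1)=0$. Also $K$ is decreasing, since
$$(\log K)'=\frac{-2\ell'}{1-\ell's}-\frac1{2s(1-s)}\le1-2<0 .$$

Take $C>\max_{[1,X]}|g|$ and put $\Phi(t)=C(2-1/t)$. Suppose that $|g|$ reaches $\Phi$ somewhere on $[1,\infty)$, and let $x>X$ be the first such point. Changing the sign of $g$ if necessary, $\phi=g-\Phi$ is nonpositive on $[1,x]$ and zero at $x$. Integrate by parts. The boundary terms vanish, because $\phi(x-\ell s)=O(s)$ and $K(1)=0$. We get
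$$\int_0^1\phi'(x-\ell s)K(s)\,ds=\frac1\ell\int_0^1\phi(x-\ell s)K'(s)\,ds\ge0 .$$
Together with (12) this gives
$$\frac{4C}{9x^2}\int_0^1k\ \le\int_0^1\Phi'(x-\ell s)K\,ds\ \le\int_0^1g'(x-\ell s)K\,ds\ \le\ 2C\,|\ell''(x)|\int_0^1k ,$$
which contradicts the choice of $X$. So $|g|\le2C$ on $[1,\infty)$. The mirror argument bounds $g$ near $-\infty$.

*Step 4: conclusion.* Since $\inf Q''>0$, the potential $Q+\varepsilon D$ is uniformly convex for small $|\varepsilon|$. Its functional is $W+\varepsilon\langle D\rangle$. By (11) and Proposition A.2, it has the same corner and the same two curves as $Q$.

Its unconstrained equilibrium measure and $\mu_0+\varepsilon\nu\,dx$ both have mass one and are carried by $[a_0,b_0]$. On that interval both have logarithmic potential $-(Q+\varepsilon D)/2$ plus a constant. Their difference has mass zero and energy zero, so it vanishes [12, Lemma I.1.8]. ∎

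**Remark 3.2.** For convex polynomials one curve suffices. If $Q_1$ and $Q_2$ have the same $B$, then $\mathcal L(Q_1'-Q_2')=0$. So $Q_1'-Q_2'$ has a zero in every $[\sigma,B(\sigma)]$, and it vanishes identically. We do not know whether one curve suffices for all real-analytic convex potentials.

## 4. Examples

*Example 1.* For $Q(x)=x^2$ the corner is $(-\sqrt2,\sqrt2)$, and by [6, 2]
$$B(\sigma)=\frac{\sigma+2\sqrt{\sigma^2+6}}3,\qquad A(\tau)=-B(-\tau).$$
Here $B''(-\sqrt2)=1/(4\sqrt2)$, so both sides of (4) equal $-1/32$.

By Theorem 3.1(1), a real-analytic convex potential with these two edges is $x^2$ plus a constant. For even potentials it is enough to know $B$ near $-\sqrt2$. By Theorem 3.1(2), in every Gevrey class there are uniformly convex potentials with exactly these edges, for all positions of the barriers, whose unconstrained density is not the semicircle.

*Example 2.* Let $\mu$ be the semicircle law, and take $B(\sigma)=\sigma+2\sqrt2$ and $A(\tau)=\tau-2\sqrt2$. Theorem 2.3 gives a continuous potential, unique up to a constant, whose unconstrained law is the semicircle and whose spectrum keeps the width $2\sqrt2$ however far a single barrier pushes it. By Theorem 2.4(1), this potential cannot be both convex and of class $C^2$.

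## Appendix

**Lemma A.1.** *Let $J=[p,q]$, $y\le q$ and $x\ge q$. Then*
$$g_J(x,y)\le\sqrt{\frac{x-q}{x-p}}\;g_J(\infty,y).$$

**Proof.** Both sides vanish for $y\in J$. Otherwise we may assume $J=[-1,1]$, $x=\cosh s$ and $y=-\cosh t$, with $s,t\ge0$. Then $g_J(\infty,y)=t$ and
$$g_J(x,y)=\log\frac{1+e^{s+t}}{e^s+e^t}.$$
This vanishes at $t=0$, and its derivative in $t$ is
$$\frac{\sinh s}{\cosh s+\cosh t}\le\frac{\sinh s}{\cosh s+1}=\sqrt{\frac{x-1}{x+1}}.\qquad∎$$

The next statement is essentially known; see [12, §IV.1] and, for polynomials, the appendix of [2]. The functions of [2] are $\psi=\pi(b-a)W_b$ and $\varphi=\pi(W_a+W_b)$. The identity $\partial_a\psi=-\varphi/2$ found there is the Euler–Poisson–Darboux equation (13), whose role in such endpoint equations is well known [8].

**Proposition A.2.** *For $Q\in C^2$,*
$$2(b-a)W_{ab}=W_b-W_a.\tag{13}$$
*If $Q$ is also a convex potential, then $W_{aa},W_{bb}>0$ and $Q$ has a phase diagram. The corner is the only critical point of $W$. The number $B(\sigma)$ is the only zero of $W_b(\sigma,\cdot)$, and $A(\tau)$ is the only zero of $W_a(\cdot,\tau)$. On the respective curves,*
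$$B'=\frac{W_a}{2(b-a)W_{bb}},\qquad A'=-\frac{W_b}{2(b-a)W_{aa}},\tag{14}$$
*and these are positive away from the corner. If $Q$ is smooth or analytic, so are $A$ and $B$, up to the corner.*

**Proof.** Integration by parts gives
$$\int(2s-1)Q'\,d\omega=2(b-a)\int s(1-s)Q''\,d\omega,$$
which is (13) for $\langle Q\rangle$. The function $\log(b-a)$ also satisfies (13). If $Q$ is convex, then $W$ is convex and $W_{aa},W_{bb}\ge2/(b-a)^2$.

Let $\mu$ be the equilibrium measure on $\Sigma$, with constant $C$. The function $U^\mu+Q/2$ is strictly convex on each interval off the support. By Proposition 2.1 the support is therefore an interval, and $U^\mu+Q/2>C$ on the rest of $\Sigma$.

Average over the arcsine law of an interval $[a,b]\subset\Sigma$. The logarithmic potential of this law is at most $\log\frac4{b-a}$, with equality exactly on $[a,b]$. We obtain $C\le\log4+W(a,b)/2$, with equality exactly when $[a,b]=\operatorname{supp}\mu$. So the support is the unique minimizer of $W$ among intervals in $\Sigma$.

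By convexity, $(a_0,b_0)$ is the only critical point. For $\Sigma=[\sigma,\infty)$ with $\sigma>a_0$, the minimizer is not critical. It therefore has $a=\sigma$, $W_b=0$ and $W_a>0$. The implicit function theorem gives $B'=-W_{ab}/W_{bb}$ and the stated regularity, and (13) turns this into (14). Since $B(\sigma)>\sigma$, the map $B$ is an increasing homeomorphism onto $[b_0,\infty)$. The curve $A$ is treated symmetrically, and Lemma 2.2 applies. ∎

**Lemma A.3.** *Let $V$ be a smooth solution of (13) near $(a_0,b_0)$. Write $p_k=\partial_a^kV$ and $q_k=\partial_b^kV$ at this point, and assume $p_1=q_1=0$ and $p_2,q_2>0$. Let $b=B(a)$ and $a=A(b)$ be the curves $V_b=0$ and $V_a=0$ through it.*

*Every mixed derivative of $V$ of order $k$ at this point is a linear combination of the $p_j,q_j$ with $j<k$, with coefficients depending only on $\ell_0$. For $k\ge3$,*
$$B^{(k)}(a_0)=\frac{p_k}{2\ell_0q_2}+F_k,\qquad A^{(k)}(b_0)=-\frac{q_k}{2\ell_0p_2}+G_k,$$
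*where $F_k,G_k$ are universal functions of $\ell_0$ and $p_2,q_2,\dots,p_{k-1},q_{k-1}$.*

**Proof.** The first claim follows by differentiating $V_{ab}=(V_b-V_a)/(2(b-a))$, by induction on $k$. As in (14),
$$2\big(B(\sigma)-\sigma\big)\,B'(\sigma)\,V_{bb}(\sigma,B(\sigma))=V_a(\sigma,B(\sigma)),$$
and so $B'(a_0)=0$. Differentiate this identity $k-1$ times at $a_0$.

The only term containing $B^{(k)}$ is $2\ell_0q_2B^{(k)}(a_0)$. Because $B'(a_0)=0$, no derivative of $V$ of order above $k$ survives. Those of order $k$ which survive are $p_k$ on the right and $\partial_a^{k-2}\partial_b^2V$ on the left, and the latter is mixed when $k\ge3$. Induction on $k$, starting from (9), gives the formula for $B$. The formula for $A$ is symmetric. ∎

**Lemma A.4.** *Let $C^M$ be non-quasi-analytic, and let $\ell$ be positive and analytic on $(b_0,\infty)$. Let $h\in C^M((b_0,\infty))$ vanish on $(b_0,x_1]$, where $x_1>b_0$. There is $f\in C^M(\mathbb R)$, vanishing on $(-\infty,x_1]$, with $\mathcal Lf=h$ on $(b_0,\infty)$.*

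**Proof.** We use the classical reduction of an Abel equation to one of the second kind [7]. Suppose that $h$ vanishes up to $\xi\ge x_1$. Choose $0<r<\xi-b_0$ such that $\ell$ is holomorphic, with $|\ell|>4r$, in the disc $\Omega=\{|z-\xi|<r\}$. The same $r$ can be used for all $\xi$ in a compact set.

For $f$ vanishing up to $\xi$, and for $\xi<x<\xi+r$, the equation reads
$$\int_\xi^x\frac{\kappa(x,t)}{\sqrt{x-t}}\,f(t)\,dt=\tilde h(x),\qquad\kappa(x,t)=\sqrt{1-\frac{x-t}{\ell(x)}},$$
where $\tilde h=\sqrt\ell\,h$ is extended by zero to the left. Apply the injective operator $F\mapsto\frac1\pi\int_\xi^x(x-y)^{-1/2}F(y)\,dy$ and differentiate. We get the equivalent equation
$$f(x)+\int_\xi^x\partial_xE(x,t)\,f(t)\,dt=H(x),$$
where
$$E(x,t)=\int\kappa\big(t+s(x-t),t\big)\,\omega(ds),\qquad H(x)=\frac1\pi\int_0^r\tilde h'(x-v)\,\frac{dv}{\sqrt v}.$$
Here we used $E(x,x)=1$. The function $H$ lies in $C^M$ and vanishes up to $\xi$. The kernel $E$ is holomorphic on $\Omega^2$.

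The Neumann series of this Volterra equation, with integrals along segments, converges locally uniformly on $\Omega^2$. It gives a holomorphic resolvent kernel $R$, and the solution is
$$f(x)=H(x)+(x-\xi)\int_0^1R\big(x,\xi+s(x-\xi)\big)\,H\big(\xi+s(x-\xi)\big)\,ds .$$
This function lies in $C^M((\xi-r,\xi+r))$ and vanishes up to $\xi$. After multiplication by a cutoff function, it belongs to $C^M(\mathbb R)$ and solves $\mathcal Lf=h$ up to $\xi+r/2$.

Now repeat the construction with $h-\mathcal Lf$ and $\xi+r/2$. The successive points $\xi$ tend to infinity. So the sum of the successive solutions is locally finite, and it solves the equation on $(b_0,\infty)$. ∎
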